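# A Cubic Regularization of Newton's Method with Partial Finite-Difference Hessians, and Limits on the Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** A forward-difference Hessian in $\mathbb R^n$ takes $n+1$ gradients and yields quadratic convergence. We ask which R-order of convergence is possible when only $P\ge2$ exact gradients can be evaluated per iteration, in parallel, and the objective is strongly convex with Lipschitz continuous Hessian. Let $\rho_1=2$ and $\rho_2=\sqrt3$, and for $m\ge3$ let $\rho_m>1$ solve $\rho^m(\rho-1)=2\rho-1$. With $m=\lfloor n/P\rfloor+1$, we prove that no method guarantees an order above $\rho_m$, even with randomization and function values. We give a variant of the cubic regularization of Newton's method that attains $\rho_m$ whenever $n\le2P-2$ or $n\bmod P\le P-3$, and attains $\rho_{m+1}$ otherwise. For $P\le n$, we also prove that $\rho_m$ exceeds every order that can be guaranteed for general nonlinear systems with Lipschitz Jacobian. The gain comes from the symmetry of the Hessian.

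**Keywords** Finite Differences · Second-Order Methods · Order of Convergence · Parallel Evaluations · Lower Bounds

## 1 Introduction

The Cubic Regularization of Newton's Method (CNM) obtains each iterate by minimizing a quadratic model plus a cubic penalty [12]. Grapiglia, Gonçalves and Silva [10] built this model from a symmetrized forward-difference Hessian. For objectives that are bounded below and have Lipschitz Hessian, their method finds an $\epsilon$-approximate stationary point with $\mathcal O(n\epsilon^{-3/2})$ function and gradient evaluations. Under a strong convexity assumption, it also converges quadratically. The factor $n$ in the global bound was later lowered to $n^{1/2}$ [8] and to $n^{1/3}$ [1, 7] by reusing Hessians.

The local result rests on a stencil of $n+1$ gradients, which can be evaluated simultaneously. This suggests a question. *If only $P$ gradients can be evaluated at a time, what is the best possible order of convergence?*

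The closest earlier work is by Byrd, Schnabel and Shultz [5, 6], who used spare processors to compute part of a finite-difference Hessian, in particular along conjugate directions. Their results include $m$-step quadratic convergence when a sweep of the Hessian takes $m$ iterations, which guarantees the R-order $2^{1/m}$. Refreshing columns cyclically, in the manner of Polak's secant method [13], gives errors satisfying $\varepsilon_{t+1}\le C\varepsilon_t\varepsilon_{t-m+1}$. The resulting order is the root $\tau_m>1$ of
$$\tau^m=\tau^{m-1}+1. \tag{1}$$
More recently, Liu, Chen and Luo [11] obtained the rate $\mathcal O((1-k/n)^{t(t-1)/2})$ from $k<n$ Hessian-vector products per iteration. Limits on the order are classical for scalar equations [4, 16] and are known for second-order oracles [2]. Brent [3] compared the efficiency of sequential methods for systems. To our knowledge, the question above has not been addressed.

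In this paper, we show that the answer is governed by a different sequence. Let $\rho_1=2$ and $\rho_2=\sqrt3$. For $m\ge3$, let $\rho_m$ be the root larger than one of
$$\rho^m(\rho-1)=2\rho-1. \tag{2}$$
For $P\ge2$, define
$$\underline m=\lfloor n/P\rfloor+1,\qquad \overline m=\begin{cases}\underline m,&n\le2P-2,\\ \lceil (n+3)/P\rceil,&n\ge2P-1.\end{cases} \tag{3}$$
For strongly convex functions with Lipschitz Hessian, we give a deterministic method of order at least $\rho_{\overline m}$. We also prove that no randomized method guarantees an order above $\rho_{\underline m}$. The two bounds coincide if $n\le2P-2$ or $n\bmod P\le P-3$, for instance whenever $P\ge3$ divides $n$. Otherwise $\overline m=\underline m+1$.

In particular, quadratic convergence needs all $n+1$ gradients. Removing one of them lowers the optimal order to $\sqrt3$, and it stays at $\sqrt3$ down to $P=\lceil n/2\rceil+1$. For general systems of equations, we show that the order is at most $\tau_{\underline m}$, which is smaller than $\rho_{\underline m}$ when $P\le n$.

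The method uses a simple consequence of symmetry. The number $\langle u,\nabla^2f\,v\rangle$ is known as accurately as the *better* of the products $\nabla^2f\,u$ and $\nabla^2f\,v$. Hence the error after a step is large only along a known subspace, determined by the oldest measurements. The next stencil is aimed at that subspace.

Section 2 states the model and four auxiliary results. Section 3 presents and analyzes the method. Section 4 proves the lower bounds, and Section 5 tabulates the orders.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the canonical vectors, and $\operatorname{aff}$ for the affine hull. The distance to the empty set is $+\infty$. The *orthogonal factor* of a nonsingular matrix $D$ is the matrix $W$ in its QR factorization $D=WR$, where $R$ has positive diagonal.

## 2 Problem Formulation and Auxiliary Results

We minimize a twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$, and we use the following assumptions.

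**A1** $\|\nabla^2f(y)-\nabla^2f(x)\|\le L\|y-x\|$ for all $x,y\in\mathbb R^n$.

**A2** There is a point $x^*$ with $\nabla f(x^*)=0$ and $H:=\nabla^2f(x^*)\succeq\mu I$, where $\mu>0$.

A standard consequence of A1 is
$$\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|\le\tfrac L2\|y-x\|^2. \tag{4}$$

A *$P$-parallel method* works in rounds $t=1,2,\dots$. In round $t$, it selects a set $X_t$ of at most $P$ points and receives the exact values of $f$ and $\nabla f$ there. After $t$ rounds, it outputs a point $\hat x_t$. Every choice is a Borel function of the earlier answers and of a random seed. The *R-order* of a run is
$$\liminf_{t\to\infty}\big(\max\{1,-\ln\|\hat x_t-x^*\|\}\big)^{1/t}.$$
Let $\mathcal F$ be the class of strongly convex functions satisfying A1 for some $L$. We denote by $\rho^*(n,P)$ the supremum of the orders that a $P$-parallel method can guarantee, with probability one, on every $f\in\mathcal F$.

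The first lemma collects the properties of $\rho_m$ that we need.

**Lemma 1** *The numbers $\rho_m$ are well defined and decreasing, with $\rho_m\ge1+1/m$, and $\rho_m>\tau_m$ for $m\ge2$. Put $\rho=\rho_m$ and $\lambda=\lambda_m:=\rho-\rho^{1-m}$. Then $\lambda\ge1$ and*
$$\lambda\rho=\min\{2,\ \lambda+\rho^{2-m}\}. \tag{5}$$
*The minimum is attained by the first term if $m\le2$, and by the second if $m\ge3$. If $m\ge3$, then also $\lambda+1/\rho\le2$.*

*Proof* We have $\lambda_1=1$ and $\lambda_2=2/\sqrt3$, and the claims for $m\le2$ follow by substitution.

Let $m\ge3$. Equation (2) says that $\rho^{m-1}(\rho-1)+1/\rho-2=0$. The left side is convex on $[1,\infty)$, negative at $1$ and at $1+1/m$, and positive at $1.6$. For $\rho>1$, it increases with $m$. So the root is unique, lies in $(1+1/m,\,1.6)$, and decreases with $m$. Since $\rho^{m-1}(\rho-1)=2-1/\rho>1$, we have $\rho>\tau_m$.

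By (2), $\lambda=\rho^2/(2\rho-1)\ge1$ and $\lambda(\rho-1)=\rho^{2-m}$. The inequalities $\lambda\rho\le2$ and $\lambda+1/\rho\le2$ are equivalent to
$$\rho^3-4\rho+2\le0\qquad\text{and}\qquad(\rho-1)(\rho^2-3\rho+1)\le0,$$
and both hold on $[1,1.6]$. □

Our columns will have very different accuracies, so we do not symmetrize by averaging. Instead, we give priority to earlier columns. Related devices appear in Schnabel's multiple secant updates [14] and in the stabilized secant method of Gragg and Stewart [9].

Let $D,Y\in\mathbb R^{n\times n}$, with $D$ nonsingular. Write $D=WR$ with $W=[w_1,\dots,w_n]$. Define $\operatorname{Sym}(D,Y)$ as the symmetric matrix $B$ such that
$$\langle w_l,Bw_i\rangle=\langle w_l,YR^{-1}e_i\rangle\qquad\text{for }l\ge i.$$

**Lemma 2** *For $B=\operatorname{Sym}(D,Y)$ and every symmetric matrix $H$,*
$$\|(B-H)w_i\|\le n\|D^{-1}\|\max_{j\le i}\|(Y-HD)e_j\|,\qquad i=1,\dots,n.$$

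*Proof* We have $YR^{-1}-HW=(Y-HD)R^{-1}$, and $R^{-1}$ is upper triangular with norm $\|D^{-1}\|$. So column $i$ of this matrix has norm at most $\sqrt n\|D^{-1}\|\max_{j\le i}\|(Y-HD)e_j\|$. By symmetry, $\langle w_l,(B-H)w_i\rangle$ is a component of column $\min\{i,l\}$. Summing the squares over $l$ gives the result. □

The next lemma locates the error of a step. For $\sigma\ge0$, consider the cubic model
$$M_{y,B}(x)=\langle\nabla f(y),x-y\rangle+\tfrac12\langle B(x-y),x-y\rangle+\tfrac\sigma6\|x-y\|^3.$$

**Lemma 3** *Suppose that A1 and A2 hold. Let $B$ be symmetric, and suppose that $E:=B-H$ and $z:=y-x^*$ satisfy $\|E\|\le\mu/2$ and $\|z\|\le1$. Let $x^+$ minimize $M_{y,B}$. Let $S$ and $V$ be subspaces with orthogonal projectors $\Pi_S$ and $\Pi_V$. Then*
$$\|x^+-x^*\|\le C\big(\|z\|^2+\|E\Pi_S\|\|z\|+\|E\|\operatorname{dist}(z,S)\big),$$
$$\operatorname{dist}(x^+-x^*,\,B^{-1}V^\perp)\le C\big(\|z\|^2+\|E\Pi_S\|\|z\|+\|E\Pi_V\|\operatorname{dist}(z,S)\big),$$
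*where $C$ depends only on $L,\mu,\|H\|$ and $\sigma$.*

*Proof* The step $s=x^+-y$ satisfies $(B+\frac\sigma2\|s\|I)s=-\nabla f(y)$, so $\|s\|=\mathcal O(\|z\|)$. By (4), we get $B(x^+-x^*)=Ez+\mathcal O(\|z\|^2)$. With $z^\perp=z-\Pi_Sz$,
$$Ez=E\Pi_Sz+\Pi_VEz^\perp+(I-\Pi_V)Ez^\perp.$$
The last term lies in $V^\perp$, and $\|\Pi_VE\|=\|E\Pi_V\|$ because $E$ is symmetric. Since $\|B^{-1}\|\le2/\mu$, both bounds follow. □

The last auxiliary result will handle adaptivity in the lower bounds. It is a finite-dimensional form of an argument familiar from average-case complexity [15].

**Lemma 4** *Let $\varphi$ be uniform in the unit ball of $\mathbb R^N$. A procedure evaluates finitely many linear functionals at $\varphi$, each chosen as a Borel function of the earlier outcomes. Let $\pi(\varphi)\ne0$ be a vector that is a Borel function of all the outcomes. Let $\mathcal A$ be a Borel subset of the ball such that, for every $\varphi\in\mathcal A$:*

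1. *all the functionals chosen on input $\varphi$ vanish at $\pi(\varphi)$;*
2. *the set $\mathcal A\cap(\varphi+\mathbb R\pi(\varphi))$ has diameter at most $\ell$.*

*Then $\Pr(\mathcal A)\le C_N\ell$, where $C_N$ depends only on $N$.*

*Proof* Orthonormalize the functionals as they are chosen, skipping those that depend linearly on earlier ones. Complete them, in a Borel way, to an orthonormal basis $a_1,\dots,a_N$. Take $a_N=\pi/\|\pi\|$ whenever all the chosen functionals vanish at $\pi$.

Put $s_i=\langle a_i,\varphi\rangle$. Each $a_i$ is a Borel function of $s_1,\dots,s_{i-1}$. By Fubini's theorem and induction on $N$, the map $\varphi\mapsto s$ is a bijection of $\mathbb R^N$ that preserves Lebesgue measure. It also preserves the norm. For fixed $s_1,\dots,s_{N-1}$, the section of the image of $\mathcal A$ has diameter at most $\ell$. Hence the volume of $\mathcal A$ is at most $\ell$ times the volume of the unit ball of $\mathbb R^{N-1}$. □

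## 3 CNM with Partial Finite-Difference Hessians

Throughout this section, $q=\min\{P-1,n\}$, $m=\overline m$, $\rho=\rho_m$ and $\lambda=\lambda_m$. The method stores a symmetric matrix $B_t$ and an orthogonal matrix $W_t=[w_{t,1},\dots,w_{t,n}]$. The columns of $W_t$ are ordered from the best known direction to the worst. Let $S_t$ be the span of the first $q$ columns, and let $\Pi_t$ be the orthogonal projector onto $S_t$.

> **Algorithm 1. CNM with Partial Finite-Difference Hessians**
>
> **Step 0.** Given $x_0\in\mathbb R^n$, $\theta\in(0,\frac12]$ and $\sigma\ge0$, define $\omega_t=\theta^{1+\lambda\rho^t}$. Set $W_0=I$. Set $v_0=e_{n-q}$ if $n>2q$, and $v_0=0$ otherwise. Put $y_0=x_0+\omega_0v_0$. Let $B_0$ be the symmetric part of the forward-difference Hessian at $y_0$ with stepsize $\omega_0$. Set $t=0$.
>
> **Step 1.** Let $x_{t+1}$ minimize $M_{y_t,B_t}$. Let the columns of $U=[u_1,\dots,u_q]$ be an orthonormal basis of
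> $$B_t^{-1}\operatorname{span}\{w_{t,n-q+1},\dots,w_{t,n}\}.$$
>
> **Step 2.** If $n\le2q$, set $v_{t+1}=0$. Otherwise, define
> $$D_t(p)=[U,\ w_{t,1},\dots,w_{t,q},\ p,\ w_{t,q+1},\dots,w_{t,n-q-1}],$$
> and let $v_{t+1}$ be column $n-q$ of the orthogonal factor of $D_t(v_t)$. In both cases, put $y_{t+1}=x_{t+1}+\omega_{t+1}v_{t+1}$.
>
> **Step 3.** In one round, evaluate $\nabla f$ at $y_{t+1}$ and at $y_{t+1}+\omega_{t+1}u_j$ for $j=1,\dots,q$.
>
> **Step 4.** If $n\le2q$, set $D=[U,w_{t,1},\dots,w_{t,n-q}]$. Otherwise, set $D=D_t(p_t)$, where
> $$p_t=\frac{(I-\Pi_t)(y_t-y_{t+1})}{\omega_t},\qquad g_t=\frac{\nabla f(y_t)-\nabla f(y_{t+1})-B_t\Pi_t(y_t-y_{t+1})}{\omega_t}.$$
> Obtain $Y$ from $D$ by replacing each $w_{t,i}$ by $B_tw_{t,i}$, the column $p_t$ (if present) by $g_t$, and each $u_j$ by
> $$\big(\nabla f(y_{t+1}+\omega_{t+1}u_j)-\nabla f(y_{t+1})\big)/\omega_{t+1}.$$
>
> **Step 5.** Let $W_{t+1}$ be the orthogonal factor of $D$, and let $B_{t+1}=\operatorname{Sym}(D,Y)$. Set $t:=t+1$ and go to Step 1.

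*Remark 1* Step 0 takes $\lceil(n+1)/P\rceil$ rounds, and each iteration takes one round. The stepsizes are fixed before the round begins. Note that $S_{t+1}$ is the range of $U$. It is $B_t$-conjugate to the $n-q$ best known directions, as in the conjugate-direction methods of [5].

*Remark 2* A stencil of $P$ points measures only $P-1$ directions. When $n>2q$, the offset $\omega_tv_t$ turns the displacement between consecutive stencils into one more usable direction. The offset has the size of the bound on the error outside $S_t$, so it does not lower the order.

**Theorem 1** *Suppose that A1 and A2 hold, and let $P\ge2$. There is $\bar\theta>0$, depending only on $n,P,L,\mu,\|H\|$ and $\sigma$, with the following property. If $\theta\le\bar\theta$ and $\|x_0-x^*\|\le\theta^4$, then Algorithm 1 is well defined, every $B_t$ is positive definite, and*
$$\|x_t-x^*\|\le\theta^{1+\rho^t},\qquad\|y_t-x^*\|\le2\theta^{1+\rho^t}\qquad\text{for all }t\ge0.$$

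*Proof* Put $\eta_t=\theta^{1+\rho^t}$ for $t\in\mathbb Z$. This sequence decreases, and $\omega_t\le\eta_t\le\theta$. By Lemma 1,
$$\eta_t^2\le\theta\omega_{t+1},\qquad\eta_{t-m+1}\,\omega_t=\theta\eta_{t+1},\qquad\eta_{t-m+2}\,\omega_t\le\theta\omega_{t+1}. \tag{6}$$
If $n>2q$, then $m\ge3$, and for $t\ge0$ we also have
$$\eta_t^2\le\omega_t\eta_{t-1},\qquad\eta_{t+1}\le\theta^{\rho^{1-m}}\omega_t. \tag{7}$$

Define the *age* of position $i$ by $a(i)=0$ for $i\le q$, and $a(i)=\lceil(i+2)/P\rceil-1$ for $i>q$. This function is nondecreasing, and (3) gives
$$a(i)\le m-1\ \text{ for }i\le n,\qquad a(i)\le m-2\ \text{ for }i\le n-q. \tag{8}$$
Set
$$\xi=\Big(\frac{\mu}{2\|H\|+\mu}\Big)^{1/2},\qquad K_0=0,\qquad K_i=\frac{8n}{\xi}\big(L+\sqrt nK_{i-1}\big).$$
With $E_t=B_t-H$, we prove the following statements by induction on $t$.

(a) $\|E_tw_{t,i}\|\le K_i\,\eta_{t-a(i)}$ for $i=1,\dots,n$.

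(b) $\|x_t-x^*\|\le\eta_t$ and $\operatorname{dist}(x_t-x^*,S_t)\le\theta^{1/2}\omega_t$.

(c) If $n>2q$, then $v_t$ is a unit vector orthogonal to $S_t$, and $\|v_t-w_{t,n-q}\|\le\xi/4$.

For $t=0$, statements (b) and (c) are immediate. Statement (a) holds because (4) gives $\|E_0\|\le(2+\sqrt n/2)L\eta_0$. Now assume all three at $t$. The constants and the smallness conditions on $\theta$ below do not depend on $t$.

*The new iterate.* By (a) and (8), $\|E_t\|=\mathcal O(\eta_{t-m+1})$. Thus $\|E_t\|\le\mu/2$ for small $\theta$. Let $V=\operatorname{span}\{w_{t,1},\dots,w_{t,n-q}\}$. Again by (a) and (8),
$$\|E_t\Pi_t\|=\mathcal O(\eta_t),\qquad\|E_t\Pi_V\|=\mathcal O(\eta_{t-m+2}).$$
By (b), $\|y_t-x^*\|\le2\eta_t$ and $\operatorname{dist}(y_t-x^*,S_t)\le2\omega_t$. Since $S_{t+1}=B_t^{-1}V^\perp$, Lemma 3 and (6) yield
$$\|x_{t+1}-x^*\|=\mathcal O(\theta\eta_{t+1}),\qquad\operatorname{dist}(x_{t+1}-x^*,S_{t+1})=\mathcal O(\theta\omega_{t+1}).$$
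For small $\theta$, this proves (b) at $t+1$.

*The new directions.* If $u\in S_{t+1}$ and $v\in V$, then $\langle u,B_tv\rangle=0$. Therefore
$$\big(\|H\|+\tfrac\mu2\big)\|u+v\|^2\ge\langle u+v,B_t(u+v)\rangle\ge\tfrac\mu2\big(\|u\|^2+\|v\|^2\big).$$
So the least singular value of $[U,w_{t,1},\dots,w_{t,n-q}]$ is at least $\xi$. If $n\le2q$, this matrix is $D$.

Suppose that $n>2q$. Then $D_t(w_{t,n-q})$ is a column permutation of the same matrix. By (c), the least singular value of $D_t(v_t)$ is at least $3\xi/4$. Hence $v_{t+1}$ is defined. It is orthogonal to $S_{t+1}$ because $n-q>q$.

Since $\Pi_tv_t=0$, we have
$$p_t-v_t=\omega_t^{-1}(I-\Pi_t)\big[(x_t-x^*)-(y_{t+1}-x^*)\big].$$
By (b) and (7), it follows that $\|p_t-v_t\|\le\theta^{1/2}+2\theta^{\rho^{1-m}}$. For small $\theta$, the least singular value of $D=D_t(p_t)$ is thus at least $\xi/2$.

The orthogonal factor is uniformly continuous on the compact set of matrices with columns of norm at most $2$ and least singular value at least $\xi/2$. So, for small $\theta$, the orthogonal factors of $D_t(v_t)$ and $D_t(p_t)$ differ by at most $\xi/4$. This proves (c) at $t+1$. In both cases, $\|D^{-1}\|\le2/\xi$.

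*The new matrix.* We claim that
$$\|(Y-HD)e_j\|\le4\big(L+\sqrt nK_{j-1}\big)\,\eta_{t+1-a(j)},\qquad j=1,\dots,n. \tag{9}$$
There are three kinds of columns.

- If $j\le q$, then A1 and (4) bound the left side by $L\|y_{t+1}-x^*\|+L\omega_{t+1}/2\le3L\eta_{t+1}$.
- If column $j$ of $D$ is $w_{t,i}$, then either $i\le q$ and $j=i+q$, or $i>q$ and $j=i+P$. In both cases $a(j)=a(i)+1$, and (9) follows from (a).
- If column $j$ is $p_t$, then $j=2q+1$ and $a(j)=2$. Moreover,
$$\omega_t(g_t-Hp_t)=\big[\nabla f(y_t)-\nabla f(y_{t+1})-H(y_t-y_{t+1})\big]-E_t\Pi_t(y_t-y_{t+1}).$$
By (4) and (a), this has norm at most $4(L+\sqrt nK_q)\eta_t^2$. Now (9) follows from (7).

Lemma 2 and (9) give (a) at $t+1$. This completes the induction. □

A safeguard removes the need for a good starting point and preserves global complexity. We use the following result [10, Corollary 1]: if $f$ satisfies A1 and is bounded below, the method of [10] generates an iterate with gradient norm at most $\epsilon$ within $\mathcal O(n\epsilon^{-3/2})$ evaluations.

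The *safeguarded method* does the following for $k=1,2,\dots$, with $\theta_k=2^{-2^k}$.

1. Run or resume the method of [10] until it has an iterate $x_0$ with $\|\nabla f(x_0)\|\le\theta_k^5$.
2. Run Algorithm 1 from $x_0$ with $\theta=\theta_k$. Abandon this run as soon as some $B_t$ is not positive definite, a required factorization is singular, or $\|\nabla f(y_t)\|>2^{-\rho^t}$.

Its output is the point with the smallest gradient norm found so far.

**Corollary 1** *Suppose that $f$ satisfies A1 and is bounded below. The safeguarded method finds a point with $\|\nabla f\|\le\epsilon$ using at most $\mathcal O(n(\ln\ln(1/\epsilon))^2)$ evaluations more than the method of [10]. If $f\in\mathcal F$, its R-order is at least $\rho_{\overline m}$.*

*Proof* Only $\mathcal O(\ln\ln(1/\epsilon))$ indices $k$ have $\theta_k^5>\epsilon$. Each run of Algorithm 1 is abandoned, or reaches the tolerance, within $\mathcal O(m\ln\ln(1/\epsilon))$ iterations, because $\rho\ge1+1/m$. Since $m(q+1)=\mathcal O(n)$, the first claim follows.

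Let $f\in\mathcal F$. For large $k$, strong convexity gives $\|x_0-x^*\|\le\theta_k^4$, and by Theorem 1 the run is never abandoned. Thus some run continues forever. Along it, $\|\nabla f(y_t)\|\le2^{-\rho^t}$, and strong convexity gives the order. □

## 4 Lower Bounds

The classical way to limit the order is to perturb the function without changing the answers already given [4]. To cover randomized methods, we place independent perturbations at every location and scale in advance.

Fix a smooth function $\psi$ with $\psi(u)=1$ for $\|u\|\le2\sqrt n$ and $\psi(u)=0$ for $\|u\|\ge3\sqrt n$. Equip the polynomials of degree at most two on $\mathbb R^n$ with the Euclidean norm of their coefficients. For $k\ge1$, put $r_k=2^{-k}$. For $c\in r_k\mathbb Z^n$, let the polynomials $\varphi_{k,c}$ be independent and uniform in the unit ball. Define
$$f(x)=\frac12\|x\|^2+\gamma\sum_{k\ge1}\frac{r_k^3}{k^2}\sum_{c\in r_k\mathbb Z^n}(\psi\varphi_{k,c})\Big(\frac{x-c}{r_k}\Big). \tag{10}$$

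We call the $k$-th term of the outer sum *level $k$*. At each point, a bounded number of its summands are nonzero. Its derivatives of order $i\le3$ are therefore $\mathcal O(\gamma r_k^{3-i}/k^2)$, uniformly in $x$.

Given $L>0$, we can thus fix $\gamma>0$ so small that the following hold for every choice of the polynomials in the unit ball:

- $f\in C^3$, and $f$ satisfies A1;
- $\|\nabla^2f(x)-I\|\le1/(8\sqrt n)$ for all $x$;
- the gradient of level $k$ has norm at most $r_k/2$ everywhere.

In particular, $f\in\mathcal F$, and its minimizer satisfies $\|x^*\|\le1$.

The next lemma says that $x^*$ remains uncertain in every direction normal to the nearby queries.

**Lemma 5** *Apply a deterministic method to (10) for $t\ge0$ rounds. Let $\Lambda$ be an affine subspace, possibly empty. Let $\nu$ be a unit vector orthogonal to the directions of $\Lambda$, and let $b\in\mathbb R$. Suppose that $\Lambda$, $\nu$ and $b$ are Borel functions of the answers. Fix $0<d\le r\le\frac12$ and $\delta>0$, and let $\mathcal A$ be the event that*

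1. *every queried point lies in $\Lambda$ or at distance at least $r$ from $x^*$;*
2. *$\operatorname{dist}(x^*,\Lambda)\ge d$;*
3. *$|\langle\nu,x^*\rangle-b|\le\delta$.*

*Then $\Pr(\mathcal A)\le C\delta\ln^2(1/r)/(rd)$, where $C$ depends only on $n$ and $L$.*

*Proof* Let $k$ be the least integer with $5\sqrt n\,r_k\le r$. Then $r_k>r/(10\sqrt n)$ and $k=\mathcal O(\ln(1/r))$.

Condition on all levels other than $k$. They determine the minimizer $\bar x$ of the function obtained by deleting level $k$. Let $c$ be a point of $r_k\mathbb Z^n$ nearest to $\bar x$. Whatever level $k$ is, strong convexity gives $\|x^*-\bar x\|\le r_k$, and so
$$\|x^*-c\|\le\tfrac32\sqrt n\,r_k. \tag{11}$$
Now condition also on all polynomials of level $k$ except $\varphi:=\varphi_{k,c}$. Then $\varphi$ is still uniform in the unit ball, and the answers are known affine functions of $\varphi$.

The summand containing $\varphi$ is supported in the ball $\mathcal B$ of center $c$ and radius $3\sqrt n\,r_k$. By (11), its cutoff equals one near $x^*$, and all points of $\mathcal B$ are at distance less than $r$ from $x^*$. Hence, on $\mathcal A$, every query in $\mathcal B$ lies in $\Lambda$.

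We split $\mathcal A$ into at most $n+1$ events and choose a polynomial $\pi$ for each.

- Let $\mathcal A_0$ be the part of $\mathcal A$ on which $\Lambda\cap\mathcal B=\emptyset$. Take $\pi(u)=\langle\nu,u\rangle$.
- If $\Lambda\cap\mathcal B\ne\emptyset$, let $y$ be the projection of $c$ onto $\Lambda$, and put $u_0=(y-c)/r_k$. Extend $\nu_1=\nu$ to an orthonormal basis $\{\nu_i\}$ of the normal space of $\Lambda$. Let $z$ be the normal component of $x^*-y$, so that $\|z\|\ge d$ on $\mathcal A$. Let $\mathcal A_i$ be the part of $\mathcal A\setminus\mathcal A_0$ on which $|\langle\nu_i,z\rangle|\ge\|z\|/\sqrt n$. Take
$$\pi(u)=\langle\nu,u-u_0\rangle\langle\nu_i,u-u_0\rangle.$$

In each case, $\pi$ is a nonzero function of the answers, and $\|\pi\|=\mathcal O(1)$. On the corresponding event, adding a multiple of $\pi$ to $\varphi$ changes no answer. Indeed, in the first case there is no query in $\mathcal B$. In the second case, the change in $f$ vanishes on $\Lambda$ together with its gradient.

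Suppose that $\varphi$ and $\varphi+s\pi$ both lie in the same event $\mathcal A_i$, $i\ge0$, with minimizers $x^*$ and $x'$. They produce the same answers, and hence the same $\nu$ and $b$. Condition 3 then gives
$$|\langle\nu,x'-x^*\rangle|\le2\delta. \tag{12}$$
On the other hand, the gradient of the perturbed function at $x^*$ is $s\gamma r_kk^{-2}g$, where
$$g=r_k\nu\ \text{ if }i=0,\qquad g=\langle\nu_i,z\rangle\nu+\langle\nu,z\rangle\nu_i\ \text{ if }i\ge1.$$
Consequently, $x'-x^*=-s\gamma r_kk^{-2}\bar H^{-1}g$, where $\bar H$ is the average of the perturbed Hessian over $[x^*,x']$. It satisfies $\|\bar H^{-1}-I\|\le1/(4\sqrt n)$.

If $i=0$, then $|\langle\nu,\bar H^{-1}g\rangle|\ge r_k/2\ge d/(20\sqrt n)$. If $i\ge1$, then $|\langle\nu,g\rangle|\ge\|z\|/\sqrt n$ and $\|g\|\le2\|z\|$. Therefore
$$|\langle\nu,\bar H^{-1}g\rangle|\ge\frac{\|z\|}{2\sqrt n}\ge\frac d{2\sqrt n}.$$
Comparing with (12), we find $|s|=\mathcal O(\delta k^2/(r_kd))$. Apply Lemma 4 to each $\mathcal A_i$, sum over $i$, and remove the conditioning. □

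**Theorem 2** *Let $P\ge2$ and $\rho=\rho_{\underline m}$. There are constants $A_0$ and $C$, depending only on $n,P$ and $L$, such that every $P$-parallel method applied to (10) satisfies*
$$\Pr\Big(\|\hat x_t-x^*\|\ge\exp(-A\rho^t)\ \text{ for all }t\ge0\Big)\ge1-\frac CA\qquad\text{for all }A\ge A_0.$$
*In particular, its R-order is almost surely at most $\rho_{\underline m}$.*

*Proof* By conditioning on the seed, we may assume that the method is deterministic. Put $j=\underline m-1$ and $\lambda=\lambda_{\underline m}$. Set $X_s=\emptyset$ for $s\le0$, and define
$$\Lambda_t=\operatorname{aff}(X_t\cup\dots\cup X_{t-j+1}),$$
with $\Lambda_t=\emptyset$ if $j=0$. Since $jP\le n$, each $\Lambda_t$ lies in a hyperplane.

For $t\ge-j$, let
$$\alpha_t=A^38^t\exp(-A\rho^t),\qquad\beta_t=A^38^t\exp(-\lambda A\rho^t).$$
For large $A$, the sequence $\alpha_t$ decreases, $\beta_t\le\alpha_t\le\frac12$, and $\alpha_t\ge\exp(-A\rho^t)$. In particular, $\ln^2(1/\alpha_s)\le A^24^t$ whenever $t\ge0$ and $-j\le s\le t$.

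Let $G_t$ be the event that, for all $1\le s\le t$,
$$\operatorname{dist}(x^*,X_s\cup\{\hat x_{s-1}\})\ge\alpha_s\qquad\text{and}\qquad\operatorname{dist}(x^*,\Lambda_s)\ge\beta_s. \tag{13}$$
The event $G_0$ is certain. We bound the probability that $G_t$ holds and one of the inequalities (13) fails at $s=t+1$. Observe that $X_{t+1}$, $\hat x_t$ and $\Lambda_{t+1}$ are determined by the first $t$ rounds.

*The first inequality.* On $G_t$, every query of the first $t$ rounds lies in $\Lambda_t$ or at distance at least $\alpha_{t-j}$ from $x^*$. For each of the at most $P+1$ points $y\in X_{t+1}\cup\{\hat x_t\}$, apply Lemma 5 with
$$\Lambda=\Lambda_t,\qquad r=\alpha_{t-j},\qquad d=\beta_t,\qquad\delta=\alpha_{t+1},$$
a unit normal $\nu$ of $\Lambda_t$, and $b=\langle\nu,y\rangle$. Since $\rho=\lambda+\rho^{-j}$, the exponential factors cancel, and $\delta/(rd)=8^{j+1-t}A^{-3}$. The probability of failure is therefore $\mathcal O(2^{-t}/A)$.

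*The second inequality.* This cannot fail if $j=0$. For $j\ge1$, choose a hyperplane $\{x:\langle\nu,x\rangle=b\}$ containing $\Lambda_{t+1}$, with $\|\nu\|=1$. Take
$$\Lambda=\operatorname{aff}(X_t\cup\dots\cup X_{t-j+2}),\qquad r=\alpha_{t-j+1},\qquad\delta=\beta_{t+1}.$$
Then $\Lambda\subseteq\Lambda_t\cap\Lambda_{t+1}$, so $\nu$ is orthogonal to the directions of $\Lambda$. If $j\ge2$, take $d=\beta_t$. If $j=1$, then $\Lambda$ is empty, and we take $d=\alpha_t$.

On $G_t$, conditions 1 and 2 of Lemma 5 hold, and failure of the second inequality implies condition 3. By (5), the exponential factors cancel again, and $\delta/(rd)=8^{j-t}A^{-3}$. The probability of failure is $\mathcal O(2^{-t}/A)$.

Summing over $t$, all the events $G_t$ hold with probability $1-\mathcal O(1/A)$. In that case, $\|\hat x_t-x^*\|\ge\alpha_{t+1}\ge\exp(-A\rho\cdot\rho^t)$ for all $t\ge0$. Renaming $A\rho$ as $A$ proves the bound. Letting $A\to\infty$ gives the last assertion. □

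**Corollary 2** *For all $n\ge1$ and $P\ge2$,*
$$\rho_{\overline m}\le\rho^*(n,P)\le\rho_{\underline m}.$$
*In particular, $\rho^*(n,P)=\rho_{\lfloor n/P\rfloor+1}$ whenever $n\le2P-2$ or $n\bmod P\le P-3$.*

*Proof* The first inequality is Corollary 1. By Theorem 2 and Fubini's theorem, for each method there is an $f\in\mathcal F$ on which its order is almost surely at most $\rho_{\underline m}$. □

*Remark 3* When $\overline m=\underline m$, Theorems 1 and 2 determine more than the order. On the functions (10), reaching distance $\epsilon$ from $x^*$ with probability at least $1/2$ takes $\log_\rho\ln(1/\epsilon)+\mathcal O(1)$ rounds. The additive term depends on $n,P$ and $L$, but not on $\epsilon$. For the upper bound, a bounded number of gradient steps supplies the starting point.

Finally, we show that symmetry is needed. Consider methods that evaluate a map $F:\mathbb R^n\to\mathbb R^n$ at up to $P$ points per round and seek its zero $x^*$.

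**Theorem 3** *There is a random map $F$, with $L$-Lipschitz Jacobian and $\|F'-I\|\le1/8$ everywhere, on which every such method, deterministic or randomized, has R-order at most $\tau_{\underline m}$ almost surely.*

*Proof* Let the $\varphi_{k,c}$ be independent and uniform in the unit ball of the affine maps $\mathbb R^n\to\mathbb R^n$, and put
$$F(x)=x+\gamma\sum_{k\ge1}\frac{r_k^2}{k^2}\sum_{c\in r_k\mathbb Z^n}(\psi\varphi_{k,c})\Big(\frac{x-c}{r_k}\Big).$$
For small $\gamma$, this map obeys the bounds stated for $\nabla f$ after (10), and it has a unique zero.

Lemma 5 now holds for *every* unit vector $\nu$ determined by the answers, provided that $\Lambda\neq\mathbb R^n$. In its proof, let $\{\nu_i\}$ be any orthonormal basis of the normal space of $\Lambda$. Use $\pi(u)=\nu$ on $\mathcal A_0$, and $\pi(u)=\langle\nu_i,u-u_0\rangle\nu$ on $\mathcal A_i$. These changes preserve the answers. The vector $g$ becomes $r_k\nu$ or $\langle\nu_i,z\rangle\nu$, and the same estimates apply to the averaged Jacobian.

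Repeat the proof of Theorem 2 with $\rho=\tau_{\underline m}$ and $\beta_t=\alpha_t$. For both inequalities in (13), we may now take $\Lambda=\Lambda_t$, $r=\alpha_{t-j}$ and $d=\alpha_t$. The exponential factors cancel because (1) gives $\rho=1+\rho^{-j}$. □

## 5 Illustrative Values

Table 1 evaluates the results for $n=120$. The orders in the third column are exact by Corollary 2. The fourth column is the limit for systems from Theorem 3. The last column is the order guaranteed by $m$-step quadratic convergence.

| $P$ | $m$ | $\rho^*(120,P)=\rho_m$ | $\tau_m$ | $2^{1/m}$ |
|---|---|---|---|---|
| $\ge121$ | 1 | 2 | 2 | 2 |
| 61–120 | 2 | 1.732 | 1.618 | 1.414 |
| 41–60 | 3 | 1.559 | 1.466 | 1.260 |
| 31–40 | 4 | 1.438 | 1.380 | 1.189 |
| 25–30 | 5 | 1.365 | 1.325 | 1.149 |

**Table 1** Orders of convergence per round in dimension $120$.

The extra direction of Remark 2 matters most when $P$ is small. For $n=9$ and $P=3$, finite differences alone need five rounds to sweep the Hessian. Nevertheless, Algorithm 1 attains the optimal order $\rho_4$.

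## 6 Conclusion

We studied the order of convergence available from $P\ge2$ parallel gradient evaluations per iteration, on strongly convex functions with Lipschitz Hessian. It equals $\rho_{\lfloor n/P\rfloor+1}$ whenever $n\le2P-2$ or $n\bmod P\le P-3$. A deterministic finite-difference CNM attains this order, and randomization and function values cannot improve it. With a safeguard, the method keeps the global $\mathcal O(n\epsilon^{-3/2})$ bound of [10].

The exact order is not determined here when $n\ge2P-1$ and $n\equiv-1$ or $-2\pmod P$. In those cases, our bounds are consecutive members of the sequence $\rho_m$. The lower bound concerns assumption A1, and smoother classes may allow higher orders. Our analysis assumes exact arithmetic, its constants grow rapidly with $n$, and the method has not been tested numerically.
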